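# Model Screening for Partially Linear Models: NP-Hardness under Structure Uncertainty and a Polynomial-Time Alternative

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** With $J$ choices for the nonparametric component and $p$ optional linear covariates, averaging partially linear models involves $J2^p$ candidates. Zhang & Wang (2019) left open how to screen them. We prove that efficient screening is impossible in the worst case, already for $J=2$. Unless NP = RP, every polynomial-time rule retains, on some well-conditioned designs, only models whose best convex combination has squared loss of order $n$, although an average of four candidates has risk $O(p)=o(n)$. We then show that screening can be bypassed. A convex relaxation, computed in $O(Jn^2p)$ operations, matches the best average of all $J2^p$ candidates up to a remainder of order $\min\{Jp,(np)^{1/2}\}$. This requires $p\le n$, $\log J=O(p)$, sub-Gaussian errors, bounded signal strength, and bounded smoothers with small leverages. The linear covariates are arbitrary and the heteroscedasticity is unknown. When $J\to\infty$ and $p=o(n)$, no estimator has a remainder of smaller order.

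**Keywords:** Asymptotic optimality; Computational complexity; Heteroscedasticity; Model averaging; Model screening; Partially linear model

## 1 Introduction

A partially linear model (PLM) lets some covariates act linearly and leaves the effect of the others unspecified. Its user must decide which covariates to include and which to treat nonparametrically. Zhang & Wang (2019) call these two problems covariate uncertainty and structure uncertainty. They address both by averaging the kernel estimators of Speckman (1988) with weights chosen by a Mallows criterion. Extending Hansen (2007) and Wan et al. (2010), they prove that the resulting loss is asymptotically that of the best convex combination of the candidates.

The benchmark is most compelling when every subset of the linear covariates is a candidate, but the number of weights is then exponential. Zhang & Wang (2019) close by asking for a screening step that would shorten the list before averaging. They also ask for a theory that allows more covariates.

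Screening has been studied mainly for linear regression. Existing proposals rank models by information criteria (Yuan & Yang, 2005), group covariates by marginal correlation (Ando & Li, 2014), or follow a penalized solution path (Zhang et al., 2020). Zhu et al. (2023) change the basis by a singular value decomposition and compare with the all-subset oracle under conditions on its risk. Cui & Yang (2026) build the list by a local search and match that oracle under orthogonal designs. For arbitrary lists of affine estimators, Bellec (2018) and Peng (2025, 2026) give finite-sample bounds, and Peng (2026) shows that the Mallows criterion attains the minimax rate of convex aggregation known from Tsybakov (2003). These bounds concern estimators that process every candidate.

This paper determines what can be done efficiently when both kinds of uncertainty are present. With one structure, the largest model is within $O_p(p)$ of the best average, so little is lost by keeping it alone. With two structures, the best average may need submodels whose errors cancel those of a rival structure. We show that finding such submodels is NP-hard. In the worst case, polynomial-time screening fails even to preserve consistency, whatever convex weights are used afterwards. Under the randomized exponential time hypothesis, no rule running in time $2^{o(p)}\mathrm{poly}(n)$ comes close to the oracle.

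Best subset selection is already known to be hard (Natarajan, 1995; Zhang et al., 2014; Foster et al., 2015). Those results rest on a limit on the number of selected variables. Here there is no such limit, the designs are well conditioned, and the best single model is easy to match. The difficulty comes from averaging itself.

Our second result shows that the weights are not needed to attain the oracle's accuracy. Within a structure, the fits of all subsets lie on one sphere, an observation that goes back to Chamberlain & Leamer (1976) and Leamer (1978). Replacing the subsets by that sphere gives a convex problem with explicit Frank–Wolfe steps. We prove an oracle inequality for its solution and a matching minimax lower bound. That a larger class can be easier to fit than a smaller one is a familiar idea in learning theory (Pitt & Valiant, 1988).

Section 2 states the results and Section 3 gives concluding remarks. All proofs are in the Appendices.

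## 2 Model Averaging Estimation

### 2.1 Model and estimators

We observe $y=\mu+\epsilon\in\mathbb R^n$. The covariates are non-random, and the errors are independent with mean zero and covariance matrix $\Omega=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$. No candidate is assumed correct.

A *structure* $j\in\{1,\dots,J\}$ consists of a kernel smoother matrix $K_j$ and a matrix $X_j$ of at most $p$ optional linear covariates. The smoother is determined by the nonparametric covariates and a bandwidth. We say that there is a *common list* if $X_j=X$ for all $j$.

Put $A_j=I-K_j$. Let $U_j$ be the column space of $A_jX_j$, and let $Q_j$ be the orthogonal projection onto it. A candidate $s=(j,T)$ uses structure $j$ and a subset $T$ of the columns of $X_j$. If $\Pi_s$ projects onto the span of the corresponding columns of $A_jX_j$, Speckman's estimator is
$$
\hat\mu_s=P_sy=K_jy+\Pi_sA_jy .
$$
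For weights $w$ in the simplex $\mathcal W$ over all candidates, define
$$
P(w)=\sum_sw_sP_s,\qquad L_n(w)=\|P(w)y-\mu\|^2,\qquad R_n(w)=\mathrm EL_n(w).
$$
The oracle loss and oracle risk are $L_n^*=\min_{\mathcal W}L_n(w)$ and $\xi_n=\min_{\mathcal W}R_n(w)$. We write $\rho=\max_{j,i}|(K_j)_{ii}|$ for the largest leverage of the smoothers. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

When $J=1$, all fits have the same component orthogonal to $U_1$, and the largest model has component $Q_1y$ in $U_1$. Hence
$$
\|\hat\mu_{\rm largest}-\mu\|^2\le L_n^*+\|Q_1\epsilon\|^2 . \tag{1}
$$
For bounded error variances, the last term is $O_p(p)$.

### 2.2 Screening under structure uncertainty

A *screening rule* is a possibly randomized algorithm that reads the responses, covariates and bandwidths and outputs a list $\mathcal S$ of candidates. It may know the error distribution. We judge it by
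$$
L_n(\mathcal S)=\min\{L_n(w):w\in\mathcal W,\ w\text{ is supported on }\mathcal S\}.
$$
Thus the rule is given the best possible weights for free. Any method that writes out its nonzero simplex weights is a screening rule, and its loss is at least $L_n(\mathcal S)$.

Fix $\theta\in(0,1)$, and let $\kappa_0$ be a sufficiently large absolute constant. Let $\mathcal P_\theta$ be the class of problems with rational data that have the following properties.

- There are two structures and a common list of $p\le n^\theta$ linear covariates.
- Each structure has one nonparametric covariate and uses the quartic kernel $k(v)\propto(1-v^2)^2\,1(|v|\le1)$.
- The errors are independent random signs, $\|K_j\|\le1$, $\rho\le\kappa_0p/n$ and $\|\mu\|^2\le\kappa_0n$.
- Some convex combination of four candidates has risk at most $\kappa_0p$.

Say that a rule *attains* a bound on a class if $L_n(\mathcal S)$ is at most that bound with probability at least $2/3$, on every problem of the class with $n$ sufficiently large.

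**Theorem 1** *There is a constant $c>0$ such that the following statements hold for every $\theta\in(0,1)$.*

*(i) Unless NP = RP, no polynomial-time screening rule attains $cn$ on $\mathcal P_\theta$. This remains true for the subclass in which both matrices $A_jX$, with columns scaled to unit length, have condition number at most $\kappa_0$.*

*(ii) Under the randomized exponential time hypothesis, no screening rule with running time $2^{o(p)}\mathrm{poly}(n)$ attains $n^{1-\theta}$ on $\mathcal P_\theta$.*

*(iii) Unless NP = RP, no polynomial-time screening rule attains $c(np)^{1/2}$ on the subclass of $\mathcal P_\theta$ in which every $P_s$ is an orthogonal projection.*

Here NP = RP would mean that every problem in NP has a randomized polynomial-time algorithm with one-sided error. The hypothesis in (ii) says that 3-SAT has no randomized algorithm running in time subexponential in the number of variables.

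The oracle loss on $\mathcal P_\theta$ is $O_p(n^\theta)$, so part (i) gives a loss ratio of order at least $n^{1-\theta}$. Part (ii) shows that the exponential cost of enumeration is unavoidable for screening. Part (iii) shows that a polynomial gap persists when all candidates are least squares fits.

**Remark 1.** Part (i) also covers methods that only sample models from their weights. The average of $m$ independent draws from $w$ has expected loss at most $L_n(w)+O(n/m)$. A list of constant size would therefore contradict part (i).

### 2.3 Relaxed averaging and asymptotic optimality

Let $m_j=Q_jA_jy$. For $s=(j,T)$, the vector $v=\Pi_sA_jy=\Pi_sm_j$ satisfies $\langle v,m_j-v\rangle=0$. It therefore lies on the boundary of the ball
$$
\mathcal B_j=\{v\in U_j:\|v-m_j/2\|\le\|m_j\|/2\}.
$$
Let $K_j^\circ$ be $K_j$ with its diagonal set to zero, and define
$$
\mathcal G=\mathrm{conv}\bigcup_{j=1}^J(K_j^\circ y+\mathcal B_j).
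$$
We approximately minimize $\|y-g\|^2$ over $g\in\mathcal G$ and then restore the diagonals. Deleting the diagonal serves the same purpose as in jackknife averaging (Hansen & Racine, 2012), and it removes the need to estimate $\Omega$.

Put
$$
\psi_n=\min\{Jp,(np)^{1/2}\},\qquad k=\lceil n/\psi_n\rceil .
$$
Start from $g_0=K_1^\circ y$ and $\tilde\mu_0=K_1y$. For $l=0,\dots,k-1$, take the following step of the algorithm of Frank & Wolfe (1956).

1. With $r=y-g_l$, set $v_j=\tfrac12\{m_j+\|m_j\|\,Q_jr/\|Q_jr\|\}$ for each $j$. If $Q_jr=0$, set $v_j=m_j$.
2. Choose $j$ to maximize $\langle r,K_j^\circ y+v_j\rangle$.
3. With $\gamma_l=2/(l+2)$, update
$$
g_{l+1}=(1-\gamma_l)g_l+\gamma_l(K_j^\circ y+v_j),\qquad
\tilde\mu_{l+1}=(1-\gamma_l)\tilde\mu_l+\gamma_l(K_jy+v_j).
$$

The estimator is $\tilde\mu=\tilde\mu_k$. Given the smoothers, it takes $O(Jn^2p)$ arithmetic operations, including the computation of orthonormal bases of the $U_j$.

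Each $K_jy+v_j$ is a Speckman fit whose only regressor is a data-chosen linear combination of the columns of $X_j$. Thus $\tilde\mu$ is still an average of PLM fits, but these need not belong to the original list.

We use the following conditions, with a fixed constant $\kappa\ge1$.

**Condition (C.1)** *$\epsilon_i=\sigma_i\epsilon_i^*$, where $\sigma_i\le\kappa$, $\mathrm E\epsilon_i^{*2}=1$ and $\mathrm E\exp(\epsilon_i^{*2}/\kappa^2)\le2$.*

**Condition (C.2)** *$\max_j\|K_j\|\le\kappa$ and $\|\mu\|^2\le\kappa n$.*

**Condition (C.3)** *$1\le p\le n$ and $\log J\le\kappa p$.*

Condition (C.1) is stronger than the moment assumption of Zhang & Wang (2019). Condition (C.2) follows from their bounds on the mean and on the row and column sums of the smoothers. Condition (C.3) allows all choices of nonparametric covariates among $p$ variables. Nothing is assumed about the $X_j$.

**Theorem 2** *Under Conditions (C.1)–(C.3), there is a constant $C$, depending only on $\kappa$, such that for every $\tau\ge1$, with probability at least $1-Ce^{-\tau p}$,*
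$$
\|\tilde\mu-\mu\|^2\le L_n^*+C\tau\{\psi_n+\rho(nL_n^*)^{1/2}+n\rho^2\}. \tag{2}
$$
*If also $\rho=O(\psi_n/n)$, then $\mathrm E\|\tilde\mu-\mu\|^2\le\xi_n+O(\psi_n)$. If instead $\xi_n/(\psi_n+n\rho^2)\to\infty$, then*
$$
\|\tilde\mu-\mu\|^2\le\{1+o_p(1)\}\inf_{w\in\mathcal W}L_n(w). \tag{3}
$$

On the class $\mathcal P_\theta$ of Theorem 1, (2) gives $\|\tilde\mu-\mu\|^2=O_p(p)$. The next theorem shows that unlimited computation cannot improve the order of the remainder.

**Theorem 3** *Let $n\to\infty$, $J\to\infty$ and $2\le p=o(n)$. There are designs with $J$ structures, a common list of $p$ linear covariates, the quartic kernel, $\|K_j\|\le1$ and $\rho=O(p/n)$, together with sets $\mathcal M_n$ of means, that have the following properties under standard normal errors. Every $\mu\in\mathcal M_n$ has $\|\mu\|^2\le\kappa_0n$ and $\xi_n\le\kappa_0p$. For an absolute constant $c>0$ and all large $n$,*
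$$
\inf_{\hat\mu}\max_{\mu\in\mathcal M_n}\{\mathrm E\|\hat\mu-\mu\|^2-\xi_n\}\ge c\psi_n ,
$$
*where the infimum is over all estimators.*

**Remark 2.** Suppose that each of $p$ covariates may be omitted, linear or nonparametric. Allow at most a fixed number $q$ of nonparametric covariates and a bounded number of bandwidths. Then $J=O(p^q)$, and $\tilde\mu$ is computed in polynomial time. If $\xi_n$ is of order $n$, Theorem 2 gives (3) whenever $p=o(n)$ and $\rho\to0$.

For comparison, with $S$ candidates the condition of Zhang & Wang (2019) on $\xi_n$ implies $S^2=o(\xi_n^G)$ for a fixed integer $G$. For all-subset lists, this forces $p=O(\log n)$.

**Remark 3.** For independent, identically distributed errors of known variance, the bound of Peng (2026) gives a remainder $O\{(np)^{1/2}\}$ for the Mallows criterion over all $J2^p$ candidates, under Conditions (C.1)–(C.3). For smoothers with $\rho=O(n^{-1/2})$, Theorem 2 attains this order without enumeration and with unknown heteroscedasticity.

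## 3 Concluding remarks

Under structure uncertainty, finding nearly optimal weights and attaining nearly optimal accuracy are different problems. The first is NP-hard with only two structures. Under the conditions of Theorem 2, the second can be solved in time polynomial in $n$, $p$ and $J$, with a remainder that Theorem 3 shows to be minimax.

Theorem 1 is a worst-case statement about simplex weights on a list of the form in Section 2.1. It does not exclude successful screening on special designs, and it does not address the particular list in which every covariate may take every role. Two further questions remain. The cost of our estimator grows like $p^q$ with the dimension $q$ of the nonparametric component, and we do not know whether this can be reduced. The case $p>n$, with a limit on model size, is also not covered.

## Appendices

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $r_s=(I-P_s)\mu=(I-\Pi_s)A_j\mu$ for the bias vector of candidate $s$, and $r(w)=\sum_sw_sr_s$.

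### A.1 Proof of Theorem 1

**A rival structure.** In our designs, each nonparametric covariate takes finitely many values, called *levels*. Unless stated otherwise, distinct levels are more than one bandwidth apart. The smoother then replaces each entry by its mean over its level.

The rows are divided into blocks that share no level. A vector defined on one block is extended by zero, and it is *centred* if its entries sum to zero.

There is a *main* block, and an *auxiliary* block with $n_0\asymp n$ rows, where $8$ divides $n_0$. On the auxiliary block, take centred sign vectors $\chi$ and $\phi$ with $\langle\chi,\phi\rangle=n_0/2$. Put $e=\phi-\chi/2$, so that
$$
\langle e,\chi\rangle=0,\qquad \|e\|^2=\langle e,\phi\rangle=3n_0/4 .
$$
An *ordinary* structure has the two values of $\chi$ as its levels on this block. It satisfies $A_j\chi=0$ and $A_je=e$.

The *rival* structure is labelled $0$. It has one level on the main block. On the auxiliary block its levels are the two values of $\phi$, placed half a bandwidth apart. Since $k(1/2)/k(0)=9/16$, on that block
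$$
K_0=\{\mathbf 1\mathbf 1^{\rm T}+(7/25)\phi\phi^{\rm T}\}/n_0 .
$$

**Lemma 1** *Let $\mu^m$ and $r^m$ be centred vectors on the main block with squared norms $O(n)$. Put $\mu=\mu^m+e+\alpha\chi$ and $\bar r=r^m+e$, where $\alpha$ is a sufficiently large integer constant. There are $\lambda\asymp1$ and a regressor $x_0$ with $\|x_0\|^2=O(n)$ such that the rival model with regressor $x_0$ has bias vector $-\lambda\bar r$. Moreover, $\langle\chi,A_0x_0\rangle=\langle\chi,A_0\mu\rangle\ge n_0/2$.*

*Proof.* We have $K_0\mu=(7/25)(\alpha/2+3/4)\phi$. Therefore
$$
\langle A_0\mu,\bar r\rangle=\langle\mu^m,r^m\rangle+\frac{3n_0}4\Big\{1-\frac7{25}\Big(\frac\alpha2+\frac34\Big)\Big\}\le-n
$$
for large $\alpha$. Set $\lambda=-\langle A_0\mu,\bar r\rangle/\|\bar r\|^2$ and $x_0=\mu+\lambda(\bar r+7\phi/24)$.

Since $A_0(\bar r+7\phi/24)=\bar r$, we get $A_0x_0=A_0\mu+\lambda\bar r$, which is orthogonal to $\bar r$. The residual of $A_0\mu$ on $A_0x_0$ is therefore $-\lambda\bar r$. Finally, $\langle\chi,\bar r\rangle=0$ and $\langle\chi,A_0\mu\rangle=n_0\{\alpha-(7/50)(\alpha/2+3/4)\}\ge n_0/2$. ∎

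**Step 1: encoding a graph in regression coefficients.** Take a graph with $N$ vertices and maximum degree at most $\Delta-2$. Let $\mathcal I$ be the set of $p_0=6N$ triples (side, vertex, colour), with sides $\mathsf L,\mathsf R$ and three colours. The three indices with the same side and vertex form a *group*.

Say that $(\mathsf L,u,i)$ and $(\mathsf R,v,i')$ *conflict* in either of two cases: $u=v$ and $i\ne i'$; or $u,v$ are adjacent and $i=i'$. Let $F$ be the symmetric adjacency matrix of conflicts. Its row sums are at most $\Delta$.

Let $G_0$ have diagonal entries $1$, entries $3/4$ between distinct indices of a group, and zeros elsewhere. Put
$$
\ell=200\Delta,\qquad \delta=1/(30\ell),\qquad G=G_0+F/\ell .
$$
The eigenvalues of $G$ lie in $[1/5,3]$. Define $a,b\in\mathbb R^{\mathcal I}$ by $(a_i,b_i)=(\delta,1)$ on side $\mathsf L$ and $(a_i,b_i)=(1,\delta)$ on side $\mathsf R$. For $T\subset\mathcal I$, let $\beta_T$ be $G_{TT}^{-1}b_T$, extended by zero.

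**Lemma 2** *If the graph is 3-colourable, then $b/3$ is the average of three vectors $\beta_T$. If at least $\eta N$ vertices must be deleted to make it 3-colourable, then*
$$
a^{\rm T}(b/3-\beta_T)\ge\tfrac45\delta\eta N\qquad\text{for every }T\subset\mathcal I .
$$

*Proof.* A proper colouring, copied to both sides, gives a set $T$ with $G_{TT}=I$. Then $\beta_T$ is the restriction of $b$ to $T$. The three cyclic shifts of the colours partition $\mathcal I$, which proves the first assertion.

For the second, restrict all matrices and vectors to $T$. Put $\tilde a=G_0^{-1}a$ and $\tilde b=G_0^{-1}b$. The resolvent identity gives
$$
a^{\rm T}\beta_T=a^{\rm T}\tilde b-\ell^{-1}\tilde a^{\rm T}F\tilde b+\ell^{-2}(F\tilde a)^{\rm T}G^{-1}(F\tilde b). \tag{A.1}
$$
On a group with $h\ge1$ selected indices, $\tilde a$ and $\tilde b$ equal $a$ and $b$ divided by $1+3(h-1)/4$. Such a group contributes $\delta$, $8\delta/7$ or $6\delta/5$ to $a^{\rm T}\tilde b$, for $h=1,2,3$ respectively.

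Let $E$ be the number of conflicting pairs in $T$. All entries of $\tilde a$ and $\tilde b$ lie in $[0,1]$. Those of $\tilde a$ on side $\mathsf R$, and those of $\tilde b$ on side $\mathsf L$, are at least $2/5$. Consequently,
$$
\tilde a^{\rm T}F\tilde b\ge4E/25,\qquad \|F\tilde a\|^2\le2\Delta E,\qquad\|F\tilde b\|^2\le2\Delta E .
$$
The last two terms of (A.1) thus sum to at most $-(4/25-1/20)E/\ell\le-3\delta E$.

Let $N_1$ count the vertices that take part in a conflict within $T$, so that $N_1\le2E$. Let $N_2$ count the other vertices that have an empty group. Every remaining vertex has exactly one selected colour, the same on both sides. These colours properly colour the remaining vertices, so $N_1+N_2\ge\eta N$. It follows that
$$
a^{\rm T}\beta_T\le\delta\big(2N+\tfrac25N_1-\tfrac45N_2\big)-\tfrac32\delta N_1\le2\delta N-\tfrac45\delta\eta N .
$$
Since $a^{\rm T}b/3=2\delta N$, the lemma follows. ∎

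**Step 2: the design.** Form a zero-one matrix with columns indexed by $\mathcal I$ and the following rows:

- $3\ell/4$ copies of the indicator of each group;
- one indicator of each conflicting pair;
- $\ell/4-\sum_{i'}F_{ii'}$ copies of the indicator of each single index $i$.

Its Gram matrix is $\ell G$, and it has $m_0\in[p_0\ell/4,\,p_0\ell]$ rows. Stack $R$ copies of it and $R$ copies of its negative to obtain the main block $X^m$. The columns $x_i^m$ are centred, and $X^{m{\rm T}}X^m=\nu G$ with $\nu=2R\ell$.

Take $n_0=8Rm_0$. Structure 1 is ordinary and has one level on the main block. Apply Lemma 1 with
$$
\mu^m=X^mG^{-1}b,\qquad r^m=\mu^m-X^mb/3 .
$$

We add a third block, on which $\mu=0$, so that both structures can use the same list. It has $R\ell$ rows for each triple $(i,t_1,t_0)\in\mathcal I\times\{-1,1\}^2$. The levels of structure 1 are the pairs $(i,t_1)$, and those of structure 0 are the values of $t_0$.

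On this block, let $\omega_i$ equal $t_1$ on the rows with index $i$ and zero on the others, and let $\omega_0=t_0$. Then
$$
A_1\omega_i=0,\quad A_0\omega_i=\omega_i,\quad A_0\omega_0=0,\quad A_1\omega_0=\omega_0 .
$$
The common list consists of $x_i^m+B\omega_i$ for $i\in\mathcal I$, together with $x_0+B\omega_0$. The integer $B$ is chosen in Step 4.

We now have $p=p_0+1$ and $n\asymp\nu p$. Also $\|K_j\|\le1$, $\rho=O(p/n)$ and $\|\mu\|^2=O(n)$, with absolute constants. Both smoothers have rank $O(p)$. Since $\|P_s\epsilon\|\le\|K_j\epsilon\|+\|Q_jA_j\epsilon\|$,
$$
\mathrm E\max_s\|P_s\epsilon\|^2\le Cp . \tag{A.2}
$$

Call a candidate *basic* if it is $(1,T)$ with $T\subset\mathcal I$, or $(0,\{0\})$, or $(0,\emptyset)$. The bias vectors of these candidates are, respectively,
$$
\bar r+X^m(b/3-\beta_T),\qquad -\lambda\bar r,\qquad A_0\mu . \tag{A.3}
$$

Every other bias vector is within $Cn^{1/2}/B$ of one in (A.3). To see this, note that every candidate is a basic one with additional regressors. The vector $A_j\mu$ and the smoothed basic regressors vanish on the third block. After applying $A_j$, a linear combination of the additional regressors has the form $z+B\omega$. Here $\omega$ is supported on the third block, $z$ vanishes there, and $\|z\|\le C\|\omega\|$.

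Projecting out the basic regressors preserves this form. The basic bias vector vanishes on the third block and has norm $O(n^{1/2})$. Its projection on the resulting space therefore has norm at most $Cn^{1/2}/B$, as claimed.

**Step 3: colourable graphs.** Give total weight $\lambda/(1+\lambda)$, divided equally, to the three models supplied by Lemma 2. Give weight $1/(1+\lambda)$ to $(0,\{0\})$. By (A.3), $r(w)=0$, and then (A.2) gives $R_n(w)\le Cp$.

**Step 4: graphs that are not colourable.** Suppose that at least $\eta N$ vertices must be deleted. Put
$$
\gamma=\eta/\Delta,\qquad \Lambda=\tfrac25\nu\delta\eta N\asymp\gamma n ,\qquad v=X^mG^{-1}a+c_1e+c_2\chi .
$$
Choose $c_1=O(1)$ so that $\langle v,\bar r\rangle=-\Lambda$. Then use the last assertion of Lemma 1 to choose a positive $c_2=O(1)$ with $\langle v,A_0\mu\rangle\ge\Lambda$. The second choice does not affect the first, because $\chi\perp\bar r$. We have $\|v\|=O(n^{1/2})$.

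By Lemma 2,
$$
\langle v,X^m(b/3-\beta_T)\rangle=\nu a^{\rm T}(b/3-\beta_T)\ge2\Lambda .
$$
Thus every vector in (A.3) has inner product at least $\min(1,\lambda)\Lambda$ with $v$. Take $B=\lceil C/\gamma\rceil$ with $C$ large. Then every candidate has $\langle v,r_s\rangle\ge c\gamma n$. Hence, for an absolute constant $c_*>0$,
$$
\|r(w)\|\ge c_*\gamma n^{1/2}\qquad\text{for all }w\in\mathcal W . \tag{A.4}
$$

**Step 5: the reduction.** Given a graph, construct the problem above with $R$ chosen so that $n\asymp p^{K}$, for a fixed integer $K>5/\theta$. All data are rational and are computed in polynomial time. Draw random signs $\epsilon$, and run the screening rule on $y=\mu+\epsilon$, stopping it at its time bound.

Minimize $\|r(w)\|^2$ over simplex weights on the returned list. This is a convex quadratic program, solvable in time polynomial in its size. Declare the graph colourable if the minimum is below $c_*^2\gamma^2n$.

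By (A.4), a graph as in Step 4 is never accepted. For a colourable graph, Step 3 shows that the problem belongs to $\mathcal P_\theta$. Suppose that the rule attains $c_*^2\gamma^2n/4$ and that $p=o(\gamma^2n)$. We have
$$
\|r(w)\|\le L_n(w)^{1/2}+\max_s\|P_s\epsilon\| ,
$$
so by (A.2) the graph is accepted with probability at least $1/2$ for large $N$.

For (i), we use the following result (Petrank, 1994; Feige et al., 2002). For some $\eta_0>0$, it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves at least a fraction $\eta_0$ of the edges monochromatic. In the latter case, at least $\eta_0N/2$ vertices must be deleted. Hence $\gamma$ and $B$ are constants, and a rule attaining $cn$ would give NP = RP.

These designs are well conditioned. The columns of $A_jX$ indexed by $\mathcal I$ have Gram matrix $\nu G$ for $j=1$, and $\nu(G+2B^2I)$ for $j=0$. The remaining column has norm $O(n^{1/2})$. It also has a component of norm at least $cn^{1/2}$ orthogonal to all the others, along $\omega_0$ for $j=1$ and along $\chi$ for $j=0$. This proves (i).

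For (ii), the randomized exponential time hypothesis excludes a randomized $2^{o(N)}$ algorithm for 3-colourability (Impagliazzo et al., 2001). Take $\eta=1/N$ and $\Delta=N+2$. Then $\gamma^2n\ge cn/p^4$, which is of larger order than both $n^{1-\theta}$ and $p$. Since $p=6N+1$, part (ii) follows.

**Step 6: least squares candidates.** Use the graphs of part (i), but give the rival a single level on the auxiliary block. Both smoothers are now orthogonal projections, and so is every $P_s$.

Choose a rational $\zeta\asymp(p/n)^{1/4}$. Keep $\bar r$, and replace the mean and the rival regressor by
$$
\mu=\zeta(\mu^m+e)+\chi,\qquad x_0=\mu-\lambda d ,
$$
where
$$
d=-\zeta\bar r+\alpha\zeta^2\chi,\qquad \lambda=\langle\mu,d\rangle/\|d\|^2 .
$$
We have $\langle\mu,d\rangle=\zeta^2\{\alpha n_0-\langle\mu^m+e,\bar r\rangle\}$, so $\lambda\asymp1$ for a large constant $\alpha$. Since $x_0\perp d$, the basic bias vectors become
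$$
\zeta\{\bar r+X^m(b/3-\beta_T)\},\qquad\lambda d,\qquad\mu .
$$

For a colourable graph, the weights of Step 3 leave a bias of squared norm $O(\zeta^4n)=O(p)$. Otherwise, take $v$ as in Step 4 with $c_2$ a large positive constant. All three kinds of bias vector have inner product at least $c\zeta n$ with $v$. Choosing $B=\lceil C/\zeta\rceil$ gives
$$
\|r(w)\|^2\ge c\zeta^2n\asymp(np)^{1/2}\qquad\text{for all }w\in\mathcal W .
$$
As $p=o\{(np)^{1/2}\}$, the reduction of Step 5 proves (iii). This completes the proof.

### A.2 Proof of Theorem 2

Constants in this section depend only on $\kappa$. We use the Hanson–Wright inequality (Rudelson & Vershynin, 2013) together with the sub-Gaussian tail bound for linear forms. For a fixed matrix $H$, a fixed vector $h$ and $x>0$, with probability at least $1-4e^{-x}$,
$$
|\epsilon^{\rm T}H\epsilon-\mathrm{tr}(H\Omega)+\epsilon^{\rm T}h|\le C\{(\|\Omega^{1/2}H\Omega^{1/2}\|_F+\|h\|)x^{1/2}+\|H\|x\}. \tag{A.5}
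$$
The following lemma is a uniform version of this bound. Related localized bounds appear in Bellec (2018) and Peng (2026).

**Lemma 3** *Let $\mathcal L$ be a fixed linear space of pairs $(H,h)$, of dimension at most $D$. Write $z=H\epsilon+h$ and $V=\|H\Omega^{1/2}\|_F^2+\|h\|^2$. With probability at least $1-Ce^{-x}$, every pair in $\mathcal L$ with $\|H\|\le4\kappa$ satisfies*
$$
V\le2\|z\|^2+C(D+x),\qquad|\epsilon^{\rm T}z-\mathrm{tr}(H\Omega)|\le\tfrac14\|z\|^2+C(D+x).
$$

*Proof.* Put $t=D+x$ and $V_0=C_0t$. The set of pairs with $\|H\|\le4\kappa$ and $V\le V_0$ is the unit ball of a norm on $\mathcal L$. In that norm it has a $1/4$-net with at most $9^D$ points.

Apply (A.5) to the linear form $\epsilon^{\rm T}z-\mathrm{tr}(H\Omega)$ at each net point, and to the bilinear form $\langle z,z'\rangle-\mathrm E\langle z,z'\rangle$ at each pair of net points. In each application, the coefficient of $x^{1/2}$ is at most $CV_0^{1/2}$ and that of $x$ is at most $C$. By a union bound, all these forms are at most $C\{(V_0t)^{1/2}+t\}$ in absolute value, with probability at least $1-Ce^{-x}$.

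Passing from the net to the ball costs a factor of at most two. For large $C_0$, both $|\epsilon^{\rm T}z-\mathrm{tr}(H\Omega)|$ and $|\|z\|^2-V|$ are therefore at most $V_0/16$ on the ball.

A pair with $\|H\|\le4\kappa$ and $V>V_0$ is brought into the ball by the factor $(V_0/V)^{1/2}$. Undoing this scaling bounds both quantities by $V/16$. Thus both are always at most $(V+V_0)/16$, which gives the result. ∎

We work on an event of probability at least $1-Ce^{-\tau p}$ on which the finitely many bounds used below hold. By (A.5), Condition (C.3) and a union bound, these include
$$
\|y\|^2\le C\tau n,\qquad\max_j\big(\|Q_j\epsilon\|^2+\|Q_jA_j\epsilon\|^2\big)\le C\tau p,\qquad\max_j|\epsilon^{\rm T}K_j^\circ y|\le C\tau(np)^{1/2}. \tag{A.6}
$$
The last bound uses $\mathrm{tr}(K_j^\circ\Omega)=0$.

**The optimization error.** The vector $v_j$ maximizes $\langle r,v\rangle$ over $\mathcal B_j$, so the algorithm takes exact Frank–Wolfe steps on $\mathcal G$. By Theorem 1 of Jaggi (2013), specialized to squared distance,
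$$
\|y-g_k\|^2-\min_{g\in\mathcal G}\|y-g\|^2\le\frac{4\,\mathrm{diam}(\mathcal G)^2}{k+2}\le C\tau\psi_n .
$$
For any $g\in\mathcal G$, compare $g_k$ with the midpoint of $g_k$ and $g$. This gives
$$
\|y-g_k\|^2+\tfrac12\|g_k-g\|^2\le\|y-g\|^2+C\tau\psi_n .
$$
Substituting $y=\mu+\epsilon$, we obtain
$$
\|g_k-\mu\|^2\le\|g-\mu\|^2+2\langle\epsilon,g_k-g\rangle-\tfrac12\|g_k-g\|^2+C\tau\psi_n . \tag{A.7}
$$

**The stochastic term.** We bound the two middle terms of (A.7) in two ways. First, for $v\in\mathcal B_j$, (A.6) gives
$$
|\langle\epsilon,K_j^\circ y+v\rangle|\le|\epsilon^{\rm T}K_j^\circ y|+\|Q_j\epsilon\|\,\|m_j\|\le C\tau(np)^{1/2}.
$$
By convexity, the same bound holds on all of $\mathcal G$.

Second, write $g_k-g=Hy+u$. Here $H=\sum_ja_jK_j^\circ$ with $\sum_j|a_j|\le2$, and $u$ belongs to $U=U_1+\dots+U_J$. The pairs $(H,H\mu+u)$ lie in a fixed space of dimension at most $J+Jp$, and $\mathrm{tr}(H\Omega)=0$. Lemma 3 with $x=\tau p$ bounds the two middle terms by $C\tau Jp$.

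Taking the smaller of these bounds, we have
$$
\|g_k-\mu\|^2\le\min_{g\in\mathcal G}\|g-\mu\|^2+C\tau\psi_n . \tag{A.8}
$$

**Restoring the diagonals.** Every $P(w)y$ is within $\rho\|y\|$ of $\mathcal G$, and $\|\tilde\mu-g_k\|\le\rho\|y\|$. Therefore
$$
\|\tilde\mu-\mu\|\le\big\{\big((L_n^*)^{1/2}+\rho\|y\|\big)^2+C\tau\psi_n\big\}^{1/2}+\rho\|y\| .
$$
Squaring and using (A.6) proves (2).

Integrating the tail bound and applying the Cauchy–Schwarz inequality, with $\mathrm EL_n^*\le\xi_n\le Cn$, gives $\mathrm E\|\tilde\mu-\mu\|^2\le\xi_n+C(\psi_n+n\rho)$. This proves the assertion about the risk.

**Asymptotic optimality.** To deduce (3) from (2), it suffices to show that
$$
\xi_n\le8L_n^*+C\tau\psi_n \tag{A.9}
$$
with probability at least $1-Ce^{-\tau p}$.

There are at most $e^{Cp}$ pairs of candidates. By (A.5), every $\langle\hat\mu_s-\mu,\hat\mu_{s'}-\mu\rangle$ is within $C\tau(np)^{1/2}$ of its mean. Hence $|L_n(w)-R_n(w)|\le C\tau(np)^{1/2}$ for all $w$, which proves (A.9) when $\psi_n=(np)^{1/2}$.

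For the other case, let $K(w)$ be the average of the smoothers under $w$, and put $z(w)=K(w)\epsilon-r(w)$. The pairs $(K(w),-r(w))$ lie in a fixed space of dimension at most $4Jp$, because $r(w)$ belongs to $U+\mathrm{span}(\mu,K_1\mu,\dots,K_J\mu)$.

The difference between $P(w)y-\mu$ and $z(w)$ is a convex combination of the vectors $\Pi_sA_j\epsilon$. Its squared norm is at most $C\tau p$ by (A.6), and its expected squared norm is at most $Cp$. Lemma 3 now gives, for all $w$,
$$
R_n(w)\le2\mathrm E\|z(w)\|^2+Cp\le4\|z(w)\|^2+C\tau Jp\le8L_n(w)+C\tau Jp .
$$
This establishes (A.9) and completes the proof.

### A.3 Proof of Theorem 3

Let $m$ be the largest power of two with $2m(p-1)\le n/4$. Then $m\asymp n/p\to\infty$. The main block consists of $p-1$ sub-blocks, each with two halves of $m$ rows.

The auxiliary block is as in Section A.1, with $n_0=8\lfloor n/32\rfloor$. The remaining rows form one level of every structure, and the mean and all regressors vanish on them.

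Let $h_1,\dots,h_{m-1}$ be the centred rows of a Sylvester–Hadamard matrix of order $m$. For sub-block $i$, let $u_i$ equal $h_1$ on its first half, and let $e_{ji}$ equal $h_j$ on its second half. Both vectors vanish elsewhere. Put $u=\sum_iu_i$.

Apply Lemma 1 with $\mu^m=u$ and $r^m=u/4$. Denote the resulting mean by $\mu_0$, and put $W=\lambda/(1+\lambda)\asymp1$. The common list is $u_1,\dots,u_{p-1},x_0$. Set
$$
M=\min\{\lfloor(J-1)/2\rfloor,\lfloor Wm^{1/2}/4\rfloor\},\qquad D=M(p-1).
$$
Then $M\to\infty$ and $D\asymp\psi_n$.

Besides the rival, we use $2M$ ordinary structures, labelled $(j,\pm)$ for $j\le M$. If $2M+1<J$, one structure is repeated. On sub-block $i$, the levels of $(j,\pm)$ are the two values of $u_i\pm e_{ji}$. All smoothers have norm at most one and rank $O(p)$, and $\rho=O(p/n)$.

For structure $(j,\pm)$ we have $Au_i=(u_i\mp e_{ji})/2$. These vectors are orthogonal to each other and to $e$. At $\mu_0$, the candidate with $T\subset\{1,\dots,p-1\}$ therefore has bias vector
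$$
e+\sum_{i\notin T}(u_i\mp e_{ji})/2 .
$$

For $t\in\{-1,1\}^D$, define
$$
v_t=m^{-1/2}\sum_{j,i}t_{ji}e_{ji},\qquad \pi_{ji}=\frac{4Mt_{ji}}{Wm^{1/2}}\in[-1,1],
$$
and let $\mathcal M_n=\{\mu_0+v_t\}$. Each of these means has squared norm $O(n)$.

We construct oracle weights $w$ for $\mu_0+v_t$. Give weight $1-W$ to the rival model with regressor $x_0$, and total weight $W/(2M)$ to each structure $(j,\pm)$. Within that structure, distribute the weight by omitting each $u_i$ independently with probability $(1\pm\pi_{ji})/2$. Then
$$
\{I-P(w)\}\mu_0=W\Big(\bar r-\frac1{4M}\sum_{j,i}\pi_{ji}e_{ji}\Big)-(1-W)\lambda\bar r=-v_t .
$$
Consequently, when $\mu=\mu_0+v_t$,
$$
P(w)y-\mu=P(w)(v_t+\epsilon).
$$

The rival model annihilates $v_t$. A model of structure $(j,\pm)$ that receives weight annihilates every $e_{j'i}$ with $j'\ne j$, so $\|P_sv_t\|^2\le Cp$. Also $\mathrm E\|P_s\epsilon\|^2\le Cp$ for every candidate. Hence $\xi_n\le R_n(w)\le Cp$ throughout $\mathcal M_n$.

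Finally, put the uniform prior on $t$. The $D$ statistics $m^{-1/2}\langle y,e_{ji}\rangle$ are sufficient for $t$, and they equal $t_{ji}$ plus independent standard normal errors. Each coordinate has the same positive Bayes risk under squared loss. Every estimator therefore has maximum risk at least $cD$ on $\mathcal M_n$. Since $p=o(D)$ and $D\asymp\psi_n$, the theorem follows. This completes the proof.
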